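\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\poly}{poly}
\newcommand{\ket}[1]{\lvert #1\rangle}
\newcommand{\bra}[1]{\langle #1\rvert}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cF}{\mathcal F}
\newcommand{\cK}{\mathcal K}
\newcommand{\cM}{\mathcal M}
\newcommand{\cU}{\mathcal U}
\newcommand{\cX}{\mathcal X}
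\newcommand{\bx}{\mathbf x}
\newcommand{\vt}{\mathbin{\bar\otimes}}
\newcommand{\step}[1]{\smallskip\noindent\underline{#1}:}

\title{A Transfer Theorem for Efficient Measurements on Product States and Applications to Quantum Privacy and Hypothesis Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Composition laws for product states, such as the super-multiplicativity of the noncommutative minimum, assume that each system is hard to distinguish by every measurement. We ask which laws survive when only efficient measurements are known to fail. To each finite family of efficiently preparable states we attach a model consisting of normal states on a von Neumann algebra. For every fixed number of systems, the limiting statistics of efficient joint measurements are, up to closure, exactly the statistics of arbitrary measurements on the tensor product of the models. Here the security parameter tends to infinity along an ultrafilter. We then show that a composition law has a black-box reduction of dimension-independent cost if and only if it holds in all von Neumann algebras, and that validity in all finite dimensions is not enough. These results give no explicit bound on the cost. For super-multiplicativity, we construct a uniform reduction whose cost is polynomial in the number of systems and the inverse error, and which needs only copies of the states and coherent calls to the joint test. It yields parallel composition of computational quantum differential privacy with parameters $(\sum_i\varepsilon_i,1-\prod_i(1-\delta_i))$ and negligible error, for polynomially many efficiently preparable product outputs and a logarithmic total $\varepsilon$. Finally, we obtain a single-copy formula for the Stein exponent of efficient tests, when the security parameter tends to infinity before the number of copies.
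\end{abstract}

\tableofcontents

\section{Introduction}

A composition law bounds what can be learned from several independent systems in terms of what can be learned from each one. Nuradha, Bhalerao, Hirche, Wilde, and Xu~\cite{NBHWX} recently proved such a law for the noncommutative minimum. In terms of the hockey-stick divergence $E_\gamma(\rho\Vert\sigma)=\max_{0\le T\le I}\Tr[T(\rho-\gamma\sigma)]$, it reads
\begin{equation}
E_{\gamma_1\cdots\gamma_n}\Big(\bigotimes_i\rho_i\Big\Vert\bigotimes_i\sigma_i\Big)\le1-\prod_i\big(1-E_{\gamma_i}(\rho_i\Vert\sigma_i)\big),\qquad\gamma_i\ge1.
\label{eq:intro}
\end{equation}
It shows that the basic composition rule of differential privacy withstands collective measurements.

To use~\eqref{eq:intro}, one must control \emph{every} measurement on each system. In cryptography and in computational differential privacy~\cite{MPRV}, only efficient measurements are controlled. The states may then be orthogonal, in which case~\eqref{eq:intro} says nothing. What is needed is a reduction, which turns an efficient joint attack into an efficient attack on one system. The same need arises for every other statistical inequality about product states.

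Classically, there is a general method. The hardcore lemma~\cite{Imp,Hol,MT} and its refinement through multicalibration~\cite{MPV} replace the given distributions by indistinguishable ones whose hardness is statistical. For quantum states this method meets obstacles. For instance, Chen, Chung, Lai, Vadhan, and Wu~\cite{CCLVW} showed that the general form of the dense model theorem fails. Moreover, an efficient joint measurement can exchange all the qubits of two systems, and so it need not be close to any short combination of local operators. This leads to the question of this paper: which statistical laws for product states also bind efficient observers?

\subsection{Contributions}

First, we prove a transfer theorem (Theorem~\ref{thm:transfer}). Each finite family $(\rho_x)_x$ of efficiently preparable states has a model $(\hat\rho_x)_x$ on a von Neumann algebra. For every fixed $n$, in the limit of a large security parameter along an ultrafilter and up to closure,
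\begin{equation}
\left\{\begin{array}{c}\text{statistics of efficient measurements}\\ \text{on }\rho_{1,x_1}\otimes\cdots\otimes\rho_{n,x_n}\end{array}\right\}
=\left\{\begin{array}{c}\text{statistics of all measurements}\\ \text{on }\hat\rho_{1,x_1}\otimes\cdots\otimes\hat\rho_{n,x_n}\end{array}\right\}.
\label{eq:intro-transfer}
\end{equation}
One model per system serves for all $n$, all partner systems, and all finite decision problems, and no constant factor is lost. The theorem holds for uniform circuits and for circuits with classical or quantum advice.

Second, we characterize the laws that have reductions. A composition law has a black-box reduction whose cost is independent of the dimension if and only if it holds in all von Neumann algebras (Corollary~\ref{cor:laws} and Proposition~\ref{prop:converse}). Matrix algebras do not suffice here: some law is true in every finite dimension and has no such reduction (Example~\ref{ex:mip}).

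Third, we give a quantitative reduction for super-multiplicativity. The results above concern a fixed number of systems and give no explicit bound on the cost. For the law behind~\eqref{eq:intro}, we construct a uniform reduction of cost $\poly(n/\eta)$ for $n$ systems and error $\eta$ (Theorem~\ref{thm:poly}). It uses only copies of the states and coherent calls to the joint test, and it introduces no advice.

Finally, we give applications. Inequality~\eqref{eq:intro} holds for efficient tests with negligible error, for polynomially many efficiently preparable pairs and polynomially bounded $\prod_i\gamma_i$ (Corollary~\ref{cor:qdp}). For a fixed number of pairs, entire privacy profiles transfer (Corollary~\ref{cor:profiles}). We also express the Stein exponent of efficient tests as an integral of single-copy computational hockey-stick divergences (Corollary~\ref{cor:stein}). In this last result, the limit in the security parameter is taken before the limit in the number of copies.

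\subsection{Further Comparisons with Prior Work}

The closest classical result to~\eqref{eq:intro-transfer} is the characterization of the distinguishability of product distributions by Marcussen, Putterman, and Vadhan~\cite{MPV}. Their models are distributions on the original sample space, whereas ours are not states of the original system. Geier~\cite{Gei} proved the classical computational version of~\eqref{eq:intro} at $\gamma_i=1$, also for uniform adversaries.

Natarajan and Zhang~\cite{NZ} and Kulpe, Malavolta, Paddock, Schmidt, and Walter~\cite{KMPSW} used the algebraic closure of efficient observables to analyze compiled nonlocal games. The latter work passes to limiting states on a $C^*$-algebra, and the case $n=1$ of Theorem~\ref{thm:transfer} follows that idea. Example~\ref{ex:mip} is also modeled on their setting. Our contribution is that a suitable limit respects tensor products.

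Bostanci, Qian, Spooner, and Yuen~\cite{BQSY} proved a uniform parallel repetition theorem for three-message quantum protocols and derived an XOR lemma. Their theorem bounds the probability of winning $n$ independent games. In~\eqref{eq:intro}, by contrast, all systems carry the same hidden bit. Like their proof and Levin's isolation lemma~\cite{Lev}, our quantitative reduction searches for a coordinate at which an attack cannot be extended. Lemma~\ref{lem:interp} is a robust and efficient form of Kavruk's $(2,2)$ Riesz interpolation theorem for $C^*$-algebras~\cite{Kav}.

\subsection{Organization}

Section~\ref{sec:background} fixes the notation and the model of computation. Section~\ref{sec:main} proves the transfer theorem, the quantitative reduction, and the converse. Section~\ref{sec:applications} contains the applications, and Section~\ref{sec:conclusion} lists open questions. Two lemmas are proved in the appendices.

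\section{Background}
\label{sec:background}

\subsection{Definitions and Notation}

Physical systems are finite dimensional, while their models need not be. An \emph{effect} is an operator $0\le T\le I$. A \emph{measurement} is a finite family of effects with sum $I$, and a \emph{test} is a measurement $\{T,I-T\}$. We write $X_-$ for the negative part of a Hermitian operator $X$, and we identify a scalar with the corresponding multiple of $I$. For $A,B\ge0$, the noncommutative minimum is
\begin{equation}
m(A,B)\coloneqq\min_{0\le T\le I}\big\{\Tr[TA]+\Tr[(I-T)B]\big\}.
\label{eq:m}
\end{equation}

\begin{theorem}[{\cite[Theorem~3.6]{NBHWX}}]
\label{thm:source}
For positive semidefinite matrices, $m(A\otimes A',B\otimes B')\ge m(A,B)\,m(A',B')$.
\end{theorem}

An \emph{experiment} is a finite family $\phi=(\phi_x)_{x\in\cX}$ of normal states on a von Neumann algebra $\cM$. The product of $n$ experiments consists of the states $\phi_{\bx}=\phi_{1,x_1}\otimes\cdots\otimes\phi_{n,x_n}$ on the spatial tensor product $\cM_1\vt\cdots\vt\cM_n$. A \emph{decision problem} is a real function $c(x,o)$ of the hypothesis and of an outcome from a finite set. The \emph{payoff} of a measurement $\{T_o\}$ is $\sum_{x,o}c(x,o)\phi_x(T_o)$, and the \emph{value} $v_c(\phi)$ is the supremum of the payoffs.

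We use Kaplansky's density theorem and Tomita's commutation theorem~\cite[Theorems~II.4.8 and~IV.5.9]{Tak}. With primes denoting commutants, the latter gives
\begin{equation}
(\cM_1'\vt\cdots\vt\cM_n')'=\cM_1\vt\cdots\vt\cM_n.
\label{eq:tomita}
\end{equation}

\begin{lemma}[Density of Measurements]
\label{lem:density}
Let $\pi\colon\cB\to\cM$ be a unital $*$-homomorphism from a $C^*$-algebra onto a weakly dense subalgebra of a von Neumann algebra. Every measurement $\{N_o\}$ in $\cM$ is a strong limit of measurements $\{\pi(T_o)\}$, where $\{T_o\}$ is a measurement in $\cB$.
\end{lemma}

\begin{proof}
By Kaplansky's theorem, there are nets of self-adjoint contractions $b_o\in\cB$ with $\pi(b_o)\to\sqrt{N_o}$ strongly. Set $s=\sum_ob_o^2$ and $g(t)=\max\{1,t\}^{-1/2}$. The positive elements $g(s)b_o^2g(s)$ have sum at most $I$, and we add the remainder to one of them. All the nets are bounded and $\pi(s)\to I$ strongly. Hence $\pi(g(s))\to I$ strongly, and the claim follows.
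\end{proof}

\subsection{Black-Box Procedures}

An \emph{implemented measurement} on a system $S$ consists of a workspace $R$, a state $\alpha$ of $R$, and a projective measurement $\{\Pi_o\}$ on $SR$. Its effects are $T_o=\Tr_R[\Pi_o(I\otimes\alpha)]$. For a circuit $W$, the state $\alpha$ holds the ancillas and any advice, and $\Pi_o=W^\dagger\ket o\bra oW$.

\begin{definition}[Procedure]
\label{def:procedure}
Suppose that we are given \emph{reference states} $\rho_{i,x}$ on systems $S_i$, and implemented measurements, called \emph{oracles}, on products of these systems. A \emph{procedure} acts on its input registers and on control qubits initialized to $\ket0$. It is a finite list of steps of the following kinds:
\begin{enumerate}
\item Apply a Hadamard, $\pi/8$, or CNOT gate to control qubits.
\item Add a register in a reference state, or a fresh workspace of an oracle.
\item Swap two registers of the same type, conditioned on a control qubit.
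\item Apply an oracle reflection $I-2\Pi_o$ to chosen registers, conditioned on a control qubit.
\end{enumerate}
The outcome is read from the control qubits, and unwanted registers are discarded. The \emph{cost} is the number of steps.
\end{definition}

The list does not depend on the dimensions, the states, or the oracles. For given types of registers and outcomes, there are finitely many procedures of each cost. Intermediate measurements and classical control are available by deferring measurements. A procedure is itself an implemented measurement, whose workspace consists of its control qubits and added registers. Procedures can therefore be nested, at a cost polynomial in the costs of the two levels.

\begin{lemma}[Simulation]
\label{lem:sim}
Let $h=\sum_{j=1}^sE_j\otimes g_j$, where the $E_j$ are effects of oracles and the $g_j$ are Hermitian $D\times D$ matrices acting on control qubits. Suppose that $s$, $D$, and $\sum_j\lVert g_j\rVert$ are at most $K$, and let $f\colon\mathbb R\to[0,1]$ be $K$-Lipschitz. Procedures of cost $\poly(K/\zeta)$ implement each of the following within $\zeta$ in diamond norm:
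\begin{enumerate}
\item the unitary $e^{-ih}$;
\item the instrument with Kraus operators $\sqrt{f(h)}$ (accept) and $\sqrt{I-f(h)}$ (reject).
\end{enumerate}
The procedures depend only on $K$, $\zeta$, $f$, and the $g_j$, and they can be written down in polynomial time when these data are computable in polynomial time. It suffices that the effects of the oracles approximate the $E_j$ within $1/\poly(K/\zeta)$.
\end{lemma}

\begin{proof}
See Appendix~\ref{app:sim}.
\end{proof}

We call the second operation \emph{filtering by $f(h)$}.

\section{Transfer and Super-Multiplicativity}
\label{sec:main}

Let the systems $S_i$ and the reference states $\rho_{i,x}$ depend on a security parameter $\lambda\in\mathbb N$, which we usually suppress. The finite index sets $\cX_i\ni x$ do not depend on $\lambda$. We fix a free ultrafilter $\cU$ on $\mathbb N$, so that every bounded sequence of numbers has a limit $\lim_\cU$.

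\begin{definition}[Closed Class]
\label{def:closed}
Let $\cC$ be a set of sequences of implemented measurements, each sequence having a fixed finite list of input systems and a fixed outcome set. We call $\cC$ \emph{closed} if every fixed procedure, run with the reference states and with oracles from $\cC$, has the same effects as a member of $\cC$.
\end{definition}

The following classes are closed:
\begin{enumerate}
\item uniform polynomial-time circuits, if such circuits prepare the reference states;
\item polynomial-size circuits, if such circuits prepare the reference states;
\item polynomial-size circuits with quantum advice, for arbitrary reference states on polynomially many qubits;
\item all fixed procedures, run with one given sequence of oracles.
\end{enumerate}
The word \emph{efficient} refers to any one of the first three conventions.

For a product $S$ of the systems, let $\cA(S)$ be the closed linear span of the sequences of effects on $S$ that occur in $\cC$, in the norm $\sup_\lambda\lVert a_\lambda\rVert$.

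\begin{lemma}[The Algebra of a Closed Class]
\label{lem:algebra}
For a closed class $\cC$, the following hold.
\begin{enumerate}
\item $\cA(S)$ is a unital $C^*$-algebra.
\item Every measurement in $\cA(S)$ is a norm limit of measurements from $\cC$.
\item If $a\in\cA(S)$ and $a'\in\cA(S')$, then $a\otimes a'\in\cA(SS')$.
\item If $a\in\cA(SS')$ and $\rho'$ is a product of reference states on $S'$, then $\Tr_{S'}[a(I\otimes\rho')]\in\cA(S)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The errors in Lemma~\ref{lem:sim} are uniform in $\lambda$. Let $E$ and $F$ be effects from $\cC$, and let $f(t)=\min\{1,t^2/4\}$. Filtering with $h=E$, $F$, and $E+F$ shows that $E^2$, $F^2$, and $EF+FE$ lie in $\cA(S)$. Next take $h=E\otimes X+F\otimes Y$, with Pauli matrices acting on a control qubit in the state $\ket0$. The accepting effect is $\frac14(E^2+F^2+i[E,F])$. Hence $EF\in\cA(S)$, which proves the first claim.

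For a measurement $\{T_o\}$ in $\cA(S)$, introduce an additional basis vector $\ket\bot$ and set
\begin{equation}
h=\frac\pi2\sum_o\sqrt{T_o}\otimes\big(\ket o\bra\bot+\ket\bot\bra o\big),
\qquad\text{so that}\qquad
e^{-ih}(\psi\otimes\ket\bot)=-i\sum_o\sqrt{T_o}\,\psi\otimes\ket o.
\label{eq:dilation}
\end{equation}
By the first claim, each $\sqrt{T_o}$ is a norm limit of real linear combinations of effects from $\cC$. Lemma~\ref{lem:sim} now gives the second claim.

The maps $a\mapsto a\otimes I$ and $a\mapsto\Tr_{S'}[a(I\otimes\rho')]$ are linear contractions that send effects from $\cC$ to effects from $\cC$. Together with the first claim, this proves the last two.
\end{proof}

The model of a system will be the weak closure of its algebra on the Hilbert space generated by the reference states. A joint measurement need not belong to the tensor product of the local algebras. However, each of its partial matrix elements belongs to a local algebra, by Lemma~\ref{lem:algebra}. After passing to weak closures, this is enough.

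\begin{theorem}[Transfer Theorem]
\label{thm:transfer}
Let $\cC$ be closed. Each system $S_i$ has an experiment $(\hat\rho_{i,x})_{x\in\cX_i}$ on a von Neumann algebra $\cM_i$ such that the following hold for every finite list $S_1,\ldots,S_n$ of the systems, with repetitions allowed.
\begin{enumerate}
\item For every measurement $\{T_o\}$ from $\cC$ on $S_1\cdots S_n$, there is a measurement $\{\hat T_o\}$ in $\cM_1\vt\cdots\vt\cM_n$ such that
\begin{equation}
\hat\rho_{\bx}(\hat T_o)=\lim_\cU\Tr[T_o\rho_{\bx}]\qquad\text{for all }\bx\text{ and }o.
\label{eq:transfer}
\end{equation}
\item For every measurement $\{N_o\}$ in $\cM_1\vt\cdots\vt\cM_n$ and every $\eta>0$, there is a measurement $\{T_o\}$ from $\cC$ such that $|\hat\rho_{\bx}(N_o)-\lim_\cU\Tr[T_o\rho_{\bx}]|\le\eta$ for all $\bx$ and $o$.
\end{enumerate}
\end{theorem}

\begin{proof}
\step{The models} Write $\cA_i=\cA(S_i)$. The formula $\varphi_{i,x}(a)=\lim_\cU\Tr[a\rho_{i,x}]$ defines a state on $\cA_i$. Let $\cK_{i,x}$ be its GNS space, with cyclic vector $\Omega_{i,x}$, and let $\pi_i$ be the direct sum of the GNS representations on $\cK_i=\bigoplus_x\cK_{i,x}$. Set
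\[
\cM_i\coloneqq\pi_i(\cA_i)'',\qquad\hat\rho_{i,x}\coloneqq\langle\Omega_{i,x},\,\cdot\;\Omega_{i,x}\rangle.
\]

\step{Compressing joint operators} Write $\cA=\cA(S_1\cdots S_n)$, and define the state $\varphi_{\bx}(T)=\lim_\cU\Tr[T\rho_{\bx}]$ on $\cA$. For an elementary tensor $a=\bigotimes_ia_i$ with $a_i\in\cA_i$, write $a\Omega_{\bx}$ for $\bigotimes_i\pi_i(a_i)\Omega_{i,x_i}$. Since $\rho_{\bx}$ is a product state, elementary tensors satisfy
\[
\varphi_{\bx}(a^\dagger b)=\prod_i\varphi_{i,x_i}(a_i^\dagger b_i)=\langle a\Omega_{\bx},b\Omega_{\bx}\rangle.
\]
Thus $\cK_{\bx}\coloneqq\bigotimes_i\cK_{i,x_i}$ embeds isometrically in the GNS space of $\varphi_{\bx}$. Compress the GNS representation of $\varphi_{\bx}$ to this subspace and take the direct sum over $\bx$. This gives a unital, positive, contractive linear map $T\mapsto\hat T$ from $\cA$ to the operators on $\bigoplus_{\bx}\cK_{\bx}=\bigotimes_i\cK_i$. The operator $\hat T$ is block diagonal in $\bx$, and
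\begin{equation}
\langle a\Omega_{\bx},\hat T\,b\Omega_{\bx}\rangle=\varphi_{\bx}(a^\dagger Tb).
\label{eq:compress}
\end{equation}

\step{Membership in the tensor product} Fix $i$, and consider vectors
\[
u=\bigotimes_{j\ne i}\pi_j(a_j)\Omega_{j,x_j},\qquad u'=\bigotimes_{j\ne i}\pi_j(b_j)\Omega_{j,x_j'}.
\]
Such vectors span a dense subspace of $\bigotimes_{j\ne i}\cK_j$. The partial matrix element $\bra u\hat T\ket{u'}$ is an operator on $\cK_i$, and it vanishes unless $x_j=x_j'$ for all $j\ne i$. In that case, put $a=I\otimes\bigotimes_{j\ne i}a_j$, $b=I\otimes\bigotimes_{j\ne i}b_j$, and
\[
t\coloneqq\Tr_{\ne i}\Big[a^\dagger Tb\,\Big(I\otimes\bigotimes_{j\ne i}\rho_{j,x_j}\Big)\Big].
\]
Lemma~\ref{lem:algebra} gives $t\in\cA_i$. For all $x\in\cX_i$ and $d,d'\in\cA_i$, equation~\eqref{eq:compress} gives
\[
\big\langle\pi_i(d)\Omega_{i,x}\otimes u,\ \hat T\,\big(\pi_i(d')\Omega_{i,x}\otimes u'\big)\big\rangle=\varphi_{i,x}(d^\dagger td').
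\]
The element $t$ does not depend on $x$, and both $\hat T$ and $\pi_i(t)$ are block diagonal. Hence $\bra u\hat T\ket{u'}=\pi_i(t)\in\cM_i$.

It follows that $\hat T$ commutes with $\cM_i'\otimes I$. This holds for every $i$, so~\eqref{eq:tomita} gives $\hat T\in\cM_1\vt\cdots\vt\cM_n$. The map $T\mapsto\hat T$ preserves measurements, and~\eqref{eq:compress} with $a=b=I$ is~\eqref{eq:transfer}. This proves the first claim.

\step{The reverse direction} Let $\cB\subseteq\cA$ be the closed span of the elementary tensors. By~\eqref{eq:compress}, $\hat a=\bigotimes_i\pi_i(a_i)$ for an elementary tensor $a$. Therefore $T\mapsto\hat T$ restricts to a unital $*$-homomorphism on $\cB$, whose range is weakly dense in $\cM_1\vt\cdots\vt\cM_n$. Lemma~\ref{lem:density} provides a measurement in $\cB$ whose statistics are within $\eta/2$ of those of $\{N_o\}$. Lemma~\ref{lem:algebra} approximates it within $\eta/2$ by a measurement from $\cC$.
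\end{proof}

\begin{remark}[Operational Meaning]
The last step produces a measurement in $\cB$. In~\eqref{eq:dilation}, we may then approximate $\sqrt{T_o}$ by combinations of product effects, each of which is the AND of $n$ local tests. Consequently, $n$ efficient parties who hold one system each can reproduce the limiting statistics of any efficient joint measurement within $\eta$, while exchanging a number of qubits that does not grow with $\lambda$.
\end{remark}

\subsection{Composition Laws}

\begin{definition}[Composition Law]
\label{def:law}
Fix $n$ and finite sets $\cX_1,\ldots,\cX_n$. Let $c$ be a decision problem for the product experiment, and for $1\le j\le s$ let $c_j$ be a decision problem for a single system $i(j)$. Let $\Phi\colon\mathbb R^s\to\mathbb R$ be continuous and nondecreasing in each argument. The associated \emph{composition law} is
\begin{equation}
v_c(\phi_1\otimes\cdots\otimes\phi_n)\le\Phi\big(v_{c_1}(\phi_{i(1)}),\ldots,v_{c_s}(\phi_{i(s)})\big).
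\label{eq:law}
\end{equation}
An \emph{instance} consists of finite-dimensional reference states and one implemented measurement $T$ for $c$. Let $v_j^q$ be the best payoff for $c_j$ of a procedure of cost at most $q$ with oracle $T$. The law \emph{has a black-box reduction} if for every $\eta>0$ there is a $q$ such that, in every instance, the payoff of $T$ is at most $\Phi(v_1^q,\ldots,v_s^q)+\eta$.
\end{definition}

For example,~\eqref{eq:intro} is a composition law with $\Phi(v)=1-\prod_i\max\{0,1-v_i\}$. A black-box reduction needs no advice, since the payoffs of the finitely many procedures can be estimated on copies of the reference states.

\begin{corollary}[Transfer of Composition Laws]
\label{cor:laws}
Suppose that~\eqref{eq:law} holds for experiments on all von Neumann algebras.
\begin{enumerate}
\item If the reference states are efficiently preparable and, for each $j$, every efficient measurement has payoff at most $v_j+o(1)$ for $c_j$, then every efficient joint measurement has payoff at most $\Phi(v_1,\ldots,v_s)+o(1)$ for $c$.
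\item The law has a black-box reduction.
\end{enumerate}
\end{corollary}

\begin{proof}
For the first claim, choose $\cU$ so that the payoff of the joint measurement converges to its upper limit. By the first part of Theorem~\ref{thm:transfer}, this limit is at most $v_c(\bigotimes_i\hat\rho_i)$. By the second part, applied to one system, $v_{c_j}(\hat\rho_{i(j)})\le v_j$. Now apply~\eqref{eq:law} to the models.

If the second claim fails for some $\eta$, then for each $\lambda$ there is an instance in which the payoff of $T$ exceeds $\Phi(v_1^\lambda,\ldots,v_s^\lambda)+\eta$. Let $\cC$ consist of all fixed procedures run on this sequence of instances. Each of them has cost at most $\lambda$ for all large $\lambda$, so $v_{c_j}(\hat\rho_{i(j)})\le\lim_\cU v_j^\lambda$. The preceding argument bounds the limiting payoff of $T$ by $\lim_\cU\Phi(v_1^\lambda,\ldots,v_s^\lambda)$, which is a contradiction.
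\end{proof}

\subsection{Polynomial Cost for \texorpdfstring{$n$}{n} Product States}

For super-multiplicativity, we can let the number of systems grow and the error shrink at polynomial cost.

\begin{theorem}[Uniform Reduction for Super-Multiplicativity]
\label{thm:poly}
Given $n$ and rational numbers $a_i,b_i,\mu_i,\eta\in(0,1]$, one can compute a list of $\poly(n/\eta)$ procedures, each of cost $\poly(n/\eta)$, in time polynomial in $n/\eta$ and the input length. The list has the following property. Let $\rho_i,\sigma_i$ be arbitrary reference states on $S_i$, and put $A_i=a_i\rho_i$ and $B_i=b_i\sigma_i$. If the oracle is a test $T$ with
\begin{equation}
\Tr\Big[T\bigotimes_iA_i\Big]+\Tr\Big[(I-T)\bigotimes_iB_i\Big]\le\prod_i\mu_i-\eta,
\label{eq:attack}
\end{equation}
then some procedure on the list is a test $G$ on a single system $S_i$ with
\[
\Tr[GA_i]+\Tr[(I-G)B_i]\le\mu_i+\eta.
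\]
\end{theorem}

In this subsection, ``polynomial'' means polynomial in $n/\eta$. Call an effect \emph{feasible} if, for every $\zeta$, we can write down in polynomial time a procedure of cost $\poly(n/(\eta\zeta))$ that implements it within $\zeta$. Call a Hermitian operator feasible if it is a real combination of polynomially many feasible effects, with known and polynomially bounded coefficients. Lemma~\ref{lem:sim} gives two rules, which we nest only a constant number of times.
\begin{itemize}
\item[(F1)] Let $h$ be a polynomial-size sum of feasible operators tensored with known Hermitian matrices of polynomial dimension and norm. If $f$ is a known real function with polynomial supremum norm and Lipschitz constant, then the diagonal blocks $\bra\ell f(h)\ket\ell$ are feasible.
\item[(F2)] A feasible operator between $0$ and $I$ is a feasible effect.
\end{itemize}

The proof represents pairs of positive operators by states with an additional \emph{path register} $\mathbb C^N$, where $N=2L+1$. For $1\le\ell\le2L$, set $e_\ell=(\ket\ell+\ket{\ell+1})/\sqrt2$. Define the projections $P=\sum_{\ell\text{ odd}}e_\ell e_\ell^\dagger$ and $Q=\sum_{\ell\text{ even}}e_\ell e_\ell^\dagger$, and for Hermitian $U$ and $V$ put
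\[
H(U,V)\coloneqq U\otimes P+V\otimes Q+I\otimes(I-P-Q).
\]
For $\omega\ge0$, let $\tilde A=\Tr_N[P\omega]$, $\tilde B=\Tr_N[Q\omega]$, and $\tau=\Tr_N\omega$, where $\Tr_N$ removes the path register. Then $0\le\tilde A,\tilde B\le\tau$. Every effect $E$ therefore satisfies $\Tr[(I-E)\tilde A]+\Tr[E\tilde B]\le\Tr\tau$, and~\eqref{eq:m} gives
\begin{equation}
m(\tilde A,\tilde B)\ge\Tr[(P+Q-I)\omega].
\label{eq:pair}
\end{equation}
In particular, $\Tr[H(U,V)\omega]\ge\Tr[U\tilde A]+\Tr[V\tilde B]-m(\tilde A,\tilde B)$, and so
\begin{equation}
\Tr[UA]+\Tr[VB]\ge m(A,B)\ \text{ for all }A,B\ge0\quad\Longrightarrow\quad H(U,V)\ge0.
\label{eq:positive}
\end{equation}
The next lemma extracts a test from $H(U,V)$, with an error controlled by its negative part.

\begin{lemma}[Robust Interpolation]
\label{lem:interp}
Let $U$ and $V$ be Hermitian, and set $\Delta\coloneqq N^3\Tr_N[H(U,V)_-]$. There is an effect $G$ such that
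\[
G\le U+\Delta+1/L,\qquad I-G\le V+\Delta+1/L.
\]
If $U$ and $V$ are feasible and $L$ is polynomial, then $G$ is feasible.
\end{lemma}

\begin{proof}
See Appendix~\ref{app:interp}.
\end{proof}

The reduction maintains a state of negative energy on the first $j$ systems and repeatedly tries to extend it to one more system. It makes these attempts with weak measurements, so that, as in the quantum Zeno effect, failures seldom destroy the negativity. No state on all $n$ systems has negative energy, and so the process must stall. The stalled state yields the required test.

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
\step{The Hamiltonians} For $0\le j\le n$, set $w_j=\prod_{i>j}\mu_i$. By~\eqref{eq:attack}, we may assume that $\eta\le w_j\le1$. Define the feasible effects
\[
U_j=\Tr_{>j}\Big[T\Big(I\otimes\bigotimes_{i>j}A_i\Big)\Big],\qquad V_j=\Tr_{>j}\Big[(I-T)\Big(I\otimes\bigotimes_{i>j}B_i\Big)\Big]
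\]
on $S_1\cdots S_j$, and let $H_j=U_j\otimes P+V_j\otimes Q+w_j(I-P-Q)$. Then $H_j\ge-1$, and for $e\ge0$,
\begin{equation}
H_j+e=(w_j+e)\,H\Big(\frac{U_j+e}{w_j+e},\frac{V_j+e}{w_j+e}\Big).
\label{eq:shift}
\end{equation}
By~\eqref{eq:m} and~\eqref{eq:positive}, $H_n=H(T,I-T)\ge0$. We choose
\[
\theta=\frac{\eta^2}8,\qquad\nu_0=\frac{\theta\eta}{8n},\qquad L=\Big\lceil\frac{16}{\eta\nu_0}\Big\rceil,\qquad M=\Big\lceil\frac{16nN^4}{\eta^2\nu_0}\Big\rceil,\qquad p=\frac1{2M}.
\]
The operators $U_0$ and $V_0$ are scalars. By~\eqref{eq:attack}, the expectation of $H_0$ in the uniform superposition over the path is
\[
\frac{w_0+2L(U_0+V_0-w_0)}N\le\frac{1-2L\eta}{2L+1}\le-\frac\eta2.
\]
Since $H_0\ge-1$, this vector has weight at least $\eta/4$ in the spectral subspace $\{H_0\le-\eta/4\}$.

\step{The process} For $0\le r\le2M^2+1$, let $\theta_r=\theta\,(2-r/(2M^2+1))\in[\theta,2\theta]$. For $r\le2M^2$, let $f_r$ equal one on $(-\infty,-\theta_r]$, equal zero on $[-\theta_{r+1},\infty)$, and be linear in between.

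Start at level $0$ with the uniform superposition. Filter it by $f_0(H_0)$, and abort on rejection. Since $\theta_0\le\eta/4$, this filter accepts with probability at least $\eta/4$. Then perform rounds $r=1,\ldots,2M^2$. A round that begins at level $j$ proceeds as follows.
\begin{enumerate}
\item Add a register $S_{j+1}$ in the state $\bar\rho_{j+1}=(\rho_{j+1}+\sigma_{j+1})/2$ and a new path register in the state $I/N$. Filter by $pf_r(H_{j+1})$, using the new path register.
\item On acceptance, discard the old path register and move to level $j+1$.
\item On rejection, discard the two new registers and filter by $f_r(H_j)$. Abort if this filter rejects.
\end{enumerate}
By induction, the state at level $j$ at the start of round $r$ is supported on $\{H_j\le-\theta_r\}$. Level $n$ is never reached, because $f_r(H_n)=0$.

To bound the probability of aborting, let $\psi$ purify the current state together with the new registers. The support condition gives $\sqrt{I-f_r(H_j)}\,\psi=0$. Hence
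\[
\Big\lVert\sqrt{I-f_r(H_j)}\sqrt{I-pf_r(H_{j+1})}\,\psi\Big\rVert\le\Big\lVert\Big(I-\sqrt{I-pf_r(H_{j+1})}\Big)\psi\Big\rVert\le p\lVert\psi\rVert.
\]
Each round therefore aborts with conditional probability at most $p^2$. Since $2M^2p^2=1/2$, every round is reached with probability at least $\eta/8$.

\step{A stalled state} Let $\omega_{r,j}$ be the subnormalized state at level $j$ at the start of round $r$, and set
\[
y_{r,j}=\Tr\big[f_r(H_{j+1})\,\big(\Tr_N[\omega_{r,j}]\otimes\bar\rho_{j+1}\otimes I/N\big)\big].
\]
The level increases in round $r$ with probability $p\sum_jy_{r,j}$, and it increases fewer than $n$ times in total. Thus some round $r$ has $\sum_jy_{r,j}\le n/(2M^2p)=n/M$. In this round, some level $j<n$ satisfies
\begin{equation}
\Tr\omega_{r,j}\ge\frac\eta{8n},\qquad y_{r,j}\le\frac nM.
\label{eq:stalled}
\end{equation}
Fix these $r$ and $j$, and write $\omega=\omega_{r,j}$, $e=\theta_r$, and $i=j+1$. Let $\tilde A,\tilde B,\tau$ be associated with $\omega$ as above, and set $\nu=\Tr[(P+Q-I)\omega]$. The support condition gives $-w_j\nu\le\Tr[H_j\omega]\le-e\Tr\omega$. Together with~\eqref{eq:pair}, \eqref{eq:shift}, and~\eqref{eq:stalled}, this yields
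\begin{equation}
\nu_0\le\nu\le m(\tilde A,\tilde B)\le1,\qquad\Tr[(U_j+e)\tilde A]+\Tr[(V_j+e)\tilde B]\le(w_j+e)\nu.
\label{eq:nu}
\end{equation}

\step{A test on the first $i$ systems} Apply Lemma~\ref{lem:interp} to $U=(U_i+e)/(w_i+e)$ and $V=(V_i+e)/(w_i+e)$, and call the resulting feasible effect $F$. By~\eqref{eq:shift} and $H_i\ge-1$, we have $H(U,V)_-\le f_r(H_i)/\eta$. Therefore
\[
\Tr[\Delta(\tilde A\otimes A_i+\tilde B\otimes B_i)]\le2\Tr[\Delta(\tau\otimes\bar\rho_i)]\le\frac{2N^4y_{r,j}}\eta\le\frac{\eta\nu_0}8.
\]
Moreover, $\Tr[(U_i+e)(\tilde A\otimes A_i)]\le\Tr[(U_j+e)\tilde A]$ because $a_i\le1$, and the same holds for $V_i$ and $B_i$. We obtain
\begin{equation}
\Tr[F(\tilde A\otimes A_i)]+\Tr[(I-F)(\tilde B\otimes B_i)]\le\frac{w_j+e}{w_i+e}\,\nu+\frac{\eta\nu_0}8+\frac2L\le\Big(\mu_i+\frac\eta2\Big)\nu,
\label{eq:F}
\end{equation}
where the first inequality uses~\eqref{eq:nu}, and the second uses $w_j=\mu_iw_i$, $e/w_i\le\eta/4$, and $2/L\le\eta\nu_0/8$.

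\step{A test on one system} Let $\nu'$ be the largest multiple of $\eta\nu_0/16$ that is at most $\nu$, so that $\nu/\nu'\le1+\eta/8$. On $S_i$, define
\[
U'=\frac1{\nu'}\Tr_{\le j}[F(\tilde A\otimes I)],\qquad V'=\frac1{\nu'}\Tr_{\le j}[(I-F)(\tilde B\otimes I)].
\]
The operator $\nu'U'$ is the effect of the following test. Run the process up to the start of round $r$. Accept if the level is $j$, the test $P$ accepts the path register, and the test $F$ accepts the $j$ stored systems together with the input. The process consists of polynomially many filters, each of which is implemented by Lemma~\ref{lem:sim}, and their errors add. Hence $U'$ is feasible, and so is $V'$ by the same argument.

For all $A',B'\ge0$ on $S_i$, Theorem~\ref{thm:source} and~\eqref{eq:nu} give
\[
\Tr[U'A']+\Tr[V'B']\ge\frac{m(\tilde A\otimes A',\tilde B\otimes B')}{\nu'}\ge\frac{m(\tilde A,\tilde B)}{\nu'}\,m(A',B')\ge m(A',B').
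\]
Thus $H(U',V')\ge0$ by~\eqref{eq:positive}, and Lemma~\ref{lem:interp} applies with $\Delta=0$. By~\eqref{eq:F}, the resulting feasible effect $G$ satisfies
\[
\Tr[GA_i]+\Tr[(I-G)B_i]\le\Big(\mu_i+\frac\eta2\Big)\Big(1+\frac\eta8\Big)+\frac2L\le\mu_i+\frac{13\eta}{16}.
\]
Implementing $G$ within $\eta/16$ adds at most $\eta/8$ to this error. The procedure depends on the states and the oracle only through the choice of $(r,j,\nu')$. We list it for each of the polynomially many possible triples.
\end{proof}

\subsection{Optimality}

We now show that the hypothesis of Corollary~\ref{cor:laws} is necessary.

\begin{proposition}[Converse]
\label{prop:converse}
A composition law that has a black-box reduction holds for experiments on all von Neumann algebras.
\end{proposition}

\begin{proof}
Fix experiments $\phi_i$ on $\cM_i$ and $\eta>0$, and let $q$ be as in Definition~\ref{def:law}.

\step{Finite-dimensional instances} Let $\cF_i$ be the full $C^*$-algebra of the free group generated by the set of unitaries of $\cM_i$, and let $\pi_i\colon\cF_i\to\cM_i$ be the canonical surjection. By Lemma~\ref{lem:density}, the minimal tensor product $\cB$ of the $\cF_i$ contains a measurement $\{T_o\}$ whose image has payoff at least $v_c(\bigotimes_i\phi_i)-\eta$. Equation~\eqref{eq:dilation} dilates it to projections $\Pi_o$ in a matrix algebra over $\cB$, with workspace state $\ket\bot$. The outcome $\bot$ is merged with an arbitrary outcome.

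The finite-dimensional representations of $\cF_i$ separate its elements~\cite{Choi,Pis}. Hence the states $\Tr[\rho\,\kappa(\cdot)]$, with $\kappa$ a finite-dimensional representation, form a convex set that detects positivity. By the Hahn--Banach theorem, this set is weak$^*$ dense in the state space. Taking direct sums over $x$, we obtain a net of finite-dimensional representations $\kappa_i$ and density matrices $\rho_{i,x}$ such that
\[
\Tr[\rho_{i,x}\kappa_i(\cdot)]\longrightarrow\phi_{i,x}\circ\pi_i.
\]
Our instances have the reference states $\rho_{i,x}\otimes I/D$, where $D\to\infty$. The oracle is the image of $\{\Pi_o\}$ under $\bigotimes_i\kappa_i$, acting trivially on the factors $\mathbb C^D$. Its limiting payoff is at least $v_c(\bigotimes_i\phi_i)-\eta$.

\step{Limits of procedures} Fix a procedure with input system $S_i$. Moving its swaps to the right, we write its outcome projections formally as $Z_o=\sum_gZ_{o,g}\,g$. Here $g$ ranges over the permutations of system registers of equal type. The coefficients lie in a minimal tensor product of copies of the $\cF_k$ and a matrix algebra, and they do not depend on the instance. Comparing the coefficients of the identity in $Z_o=Z_oZ_o^\dagger$ and in $\sum_oZ_o=I$ shows that $\{Z_{o,\mathrm{id}}\}_o$ is a measurement.

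Because of the maximally mixed factors, a term with $g\ne\mathrm{id}$ contributes at most $\lVert Z_{o,g}\rVert/D$ to an outcome probability. Products of weak$^*$ convergent states converge weak$^*$ on a minimal tensor product. Hence the probability of the outcome $o$ under the hypothesis $x$ converges to $\phi_{i,x}(\pi_i(Y_o))$. The element $Y_o\in\cF_i$ is obtained from $Z_{o,\mathrm{id}}$ by evaluating all factors other than the input in their limiting states. The family $\{\pi_i(Y_o)\}$ is a measurement in $\cM_i$ that does not depend on $x$.

There are finitely many procedures of cost at most $q$, so $\limsup v_j^q\le v_{c_j}(\phi_{i(j)})$. The reduction, together with the continuity and monotonicity of $\Phi$, now gives~\eqref{eq:law} up to $2\eta$. Let $\eta\to0$.
\end{proof}

\begin{example}[A Finite-Dimensional Law Without a Reduction]
\label{ex:mip}
By~\cite{JNVWY}, some nonlocal game has a commuting-operator strategy whose winning probability exceeds the supremum $v^*$ over finite-dimensional strategies. Let $\mu(x,y)$ be its question distribution and $W(a,b|x,y)\in\{0,1\}$ its predicate. Let $p(a|x)$ be Alice's marginal in this strategy.

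Index a first experiment by the pairs $(x,a)$ with $p(a|x)>0$, and a second by the questions $y$. Let $c$ assign the payoff $\mu(x,y)p(a|x)W(a,b|x,y)$ to the outcome $b$. Set $\bar\phi_x=\sum_ap(a|x)\phi_{1,(x,a)}$ and fix a question $x_0$. Each $d_x=\lVert\bar\phi_x-\bar\phi_{x_0}\rVert_1$ is the value of a binary decision problem, so
\begin{equation}
v_c(\phi_1\otimes\phi_2)\le v^*+\max_x\sqrt{d_x}
\label{eq:mip}
\end{equation}
is a composition law, with the square root extended by zero to negative arguments.

It holds in finite dimensions. Indeed, let Alice and Bob share the canonical purification of $\bar\phi_{x_0}$. Alice applies the measurement that steers the canonical purification of $\bar\phi_x$ to the given ensemble. Bob prepares $\phi_{2,y}$ and applies an optimal joint measurement. By the Powers--St{\o}rmer inequality, the two purifications are within $\sqrt{d_x}$ in norm, so the players win with probability at least $v_c-\max_x\sqrt{d_x}$.

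On the other hand, take Bob's conditional states in the commuting-operator strategy, on the von Neumann algebra generated by his measurements, and take orthogonal states $\phi_{2,y}$. Then every $d_x$ vanishes and $v_c>v^*$. By Proposition~\ref{prop:converse},~\eqref{eq:mip} has no black-box reduction. This does not exclude reductions whose cost grows with the dimension.
\end{example}

\section{Applications}
\label{sec:applications}

\subsection{Applications to Quantum Differential Privacy}

A channel is $(\varepsilon,\delta)$-quantum differentially private if its outputs $\rho,\sigma$ on any two neighboring inputs satisfy $E_{e^\varepsilon}(\rho\Vert\sigma)\le\delta$~\cite{HRF}. The pufferfish framework~\cite{NGW} allows the class of measurements to be restricted. We restrict it to efficient measurements, as in classical computational privacy~\cite{MPRV}. For product channels and product neighboring inputs, composition is a statement about the pairs $(\rho_i,\sigma_i)$ of outputs, and we state it in that form.

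\begin{corollary}[Computational Parallel Composition]
\label{cor:qdp}
Let $n$, the rationals $\gamma_i=e^{\varepsilon_i}\ge1$, and the rationals $\delta_i\in[0,1]$ be computable in time $\poly(\lambda)$. Suppose that $n$ and $\Gamma=\prod_i\gamma_i$ are at most $\poly(\lambda)$, and that $\rho_i$ and $\sigma_i$ are efficiently preparable given $i$. Suppose further that every efficient test $M_i$, which may read $i$, satisfies
\[
\max_i\big\{\Tr[M_i(\rho_i-\gamma_i\sigma_i)]-\delta_i\big\}\le\mathrm{negl}(\lambda).
\]
Then every efficient joint test $M$ satisfies
\[
\Tr\Big[M\Big(\bigotimes_i\rho_i-\Gamma\bigotimes_i\sigma_i\Big)\Big]\le1-\prod_i(1-\delta_i)+\mathrm{negl}(\lambda).
\]
\end{corollary}

\begin{proof}
Suppose that the left-hand side exceeds $1-\prod_i(1-\delta_i)$ by $\xi=1/\poly(\lambda)$ for infinitely many $\lambda$. For these $\lambda$, every $1-\delta_i$ is at least $\xi$. Apply Theorem~\ref{thm:poly} with
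\[
T=I-M,\qquad a_i=\frac1{\gamma_i},\qquad b_i=1,\qquad\mu_i=\frac{1-\delta_i-\xi/(2n)}{\gamma_i},\qquad\eta=\frac\xi{4n\Gamma}.
\]
The left-hand side of~\eqref{eq:attack} is at most $(\prod_i(1-\delta_i)-\xi)/\Gamma\le\prod_i\mu_i-\xi/(2\Gamma)$, so the theorem applies. Some listed test $G$ on some system $S_i$ then satisfies
\[
\Tr[(I-G)(\rho_i-\gamma_i\sigma_i)]\ge1-\gamma_i(\mu_i+\eta)\ge\delta_i+\frac\xi{4n}.
\]
Given $i$, estimate this quantity for every listed test on $S_i$, using fresh copies of the states. Use accuracy $\xi/(16n)$ and total failure probability $\xi/(32n\Gamma)$, and apply the best test to the input. This efficient test exceeds $\delta_i$ by at least $\xi/(16n)$ for some $i$ and infinitely many $\lambda$, contradicting the hypothesis.
\end{proof}

The parameter $1-\prod_i(1-\delta_i)$ is optimal. For $\rho_i=\operatorname{diag}(1-\delta_i,\delta_i)$ and $\sigma_i=\ket0\bra0$, it is attained by testing whether any qubit equals one.

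For a fixed number of systems, all values of $\gamma$ transfer at once. For a closed class $\cC$ and for normal states $\phi,\psi$, define
\[
E_\gamma^{\cC}(\rho\Vert\sigma)\coloneqq\sup_{T\text{ from }\cC}\lim_\cU\Tr[T(\rho-\gamma\sigma)],\qquad E_\gamma(\phi\Vert\psi)\coloneqq\sup_{0\le T\le I}\{\phi(T)-\gamma\psi(T)\}.
\]

\begin{corollary}[Transfer of Privacy Profiles]
\label{cor:profiles}
Let $\cC$ be closed, with reference states $\rho_i,\sigma_i$. For every fixed $n\ge1$ and every $\gamma\ge1$, their models satisfy
\begin{equation}
E^{\cC}_\gamma\Big(\bigotimes_{i=1}^n\rho_i\Big\Vert\bigotimes_{i=1}^n\sigma_i\Big)=E_\gamma\Big(\bigotimes_{i=1}^n\hat\rho_i\Big\Vert\bigotimes_{i=1}^n\hat\sigma_i\Big),
\label{eq:profiles}
\end{equation}
and the same holds with the two arguments exchanged. In particular, suppose that $\varepsilon_i>0$ and $E^{\cC}_{e^{\varepsilon_i}}(\rho_i\Vert\sigma_i)=E^{\cC}_{e^{\varepsilon_i}}(\sigma_i\Vert\rho_i)=0$ for all $i$. Then~\eqref{eq:profiles} is at most $E_\gamma(\bigotimes_iP_i\Vert\bigotimes_iQ_i)$, where $P_i=(p_i,1-p_i)$, $Q_i=(1-p_i,p_i)$, and $p_i=e^{\varepsilon_i}/(1+e^{\varepsilon_i})$.
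\end{corollary}

\begin{proof}
Equation~\eqref{eq:profiles} is Theorem~\ref{thm:transfer} for tests. Under the additional hypothesis, its one-system case shows that
\[
\chi_i=\frac{e^{\varepsilon_i}\hat\rho_i-\hat\sigma_i}{e^{\varepsilon_i}-1},\qquad\chi_i'=\frac{e^{\varepsilon_i}\hat\sigma_i-\hat\rho_i}{e^{\varepsilon_i}-1}
\]
are normal states. We have $\hat\rho_i=p_i\chi_i+(1-p_i)\chi_i'$ and $\hat\sigma_i=(1-p_i)\chi_i+p_i\chi_i'$, so the bound follows from data processing.
\end{proof}

The last bound is the optimal classical composition bound for pure privacy, and the reduction to randomized response is the one used in~\cite{KOV}.

\subsection{Applications to Asymmetric Hypothesis Testing}

We use the following known facts about normal states $\phi,\psi$ on a von Neumann algebra. Araki's relative entropy $D$ and the Petz R\'enyi divergences $D_\alpha$, $0<\alpha<1$, are additive and satisfy data processing, and $D_\alpha\to D$ as $\alpha\uparrow1$~\cite{Hiai}. Ogata's inequality~\cite{Oga} states that, for $\gamma>0$,
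\begin{equation}
\inf_{0\le T\le I}\{\phi(I-T)+\gamma\psi(T)\}\le\gamma^{1-\alpha}e^{-(1-\alpha)D_\alpha(\phi\Vert\psi)}.
\label{eq:ogata}
\end{equation}
Finally, Frenkel's formula~\cite{Fre,HT}, which was extended to general von Neumann algebras in~\cite{CFLS}, states that
\begin{equation}
D(\phi\Vert\psi)=\int_1^\infty\Big[\frac{E_\gamma(\phi\Vert\psi)}\gamma+\frac{E_\gamma(\psi\Vert\phi)}{\gamma^2}\Big]d\gamma.
\label{eq:frenkel}
\end{equation}
These facts are needed only in this subsection.

For a closed class $\cC$ with reference states $\rho$ and $\sigma$, define
\begin{align*}
D^{\cC}(\rho\Vert\sigma)&\coloneqq\int_1^\infty\Big[\frac{E^{\cC}_\gamma(\rho\Vert\sigma)}\gamma+\frac{E^{\cC}_\gamma(\sigma\Vert\rho)}{\gamma^2}\Big]d\gamma,\\
\beta^{\cC}_\epsilon(n)&\coloneqq\inf\Big\{\lim_\cU\Tr[T\sigma^{\otimes n}]:T\text{ from }\cC,\ \lim_\cU\Tr[T\rho^{\otimes n}]>1-\epsilon\Big\}.
\end{align*}
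The first quantity involves only tests on a single copy of the unknown state.

\begin{corollary}[Single-Copy Formula for the Stein Exponent]
\label{cor:stein}
The quantity $D^{\cC}$ is additive on tensor products of pairs of reference states, and
\[
\lim_{\epsilon\to0}\liminf_{n\to\infty}-\frac1n\ln\beta^{\cC}_\epsilon(n)=\lim_{\epsilon\to0}\limsup_{n\to\infty}-\frac1n\ln\beta^{\cC}_\epsilon(n)=D^{\cC}(\rho\Vert\sigma).
\]
\end{corollary}

\begin{proof}
By~\eqref{eq:profiles} and~\eqref{eq:frenkel}, $D^{\cC}$ of a product pair equals $D$ of the product of the models. This proves additivity.By Theorem~\ref{thm:transfer}, $\beta^{\cC}_\epsilon(n)$ equals the corresponding infimum over all tests between $\hat\rho^{\otimes n}$ and $\hat\sigma^{\otimes n}$. Data processing gives $-(1-\epsilon)\ln\beta^{\cC}_\epsilon(n)\le nD(\hat\rho\Vert\hat\sigma)+\ln2$. Conversely, for $r<D(\hat\rho\Vert\hat\sigma)$, choose $\alpha<1$ with $r<D_\alpha(\hat\rho\Vert\hat\sigma)$. Apply~\eqref{eq:ogata} to $n$ copies with $\gamma=e^{nr}$. The right-hand side tends to zero, so $\beta^{\cC}_\epsilon(n)\le e^{-nr}$ for all large $n$.
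\end{proof}

The computational relative entropy of~\cite{MRRLJE} lets the number of copies grow polynomially with the security parameter. Corollary~\ref{cor:stein} takes the two limits in succession and makes no claim about that regime.

\section{Concluding Remarks and Future Directions}
\label{sec:conclusion}

On a fixed number of independent, efficiently preparable systems, an efficient observer behaves in the limit like an unrestricted observer of a tensor product of von Neumann algebras. The composition laws of these algebras are exactly the laws with black-box reductions of dimension-independent cost. For super-multiplicativity, the reduction is uniform and has polynomial cost.

Three questions remain open. The first is which other composition laws admit polynomial cost, since Corollary~\ref{cor:laws} rests on compactness. The second is whether Corollary~\ref{cor:stein} extends to polynomially many copies, where the type-II error is exponentially small. The third is what replaces Theorem~\ref{thm:transfer} for channels queried on entangled inputs, where the product structure used in~\eqref{eq:compress} is lost.

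\appendix

\section{Proof of Lemma~\ref{lem:sim}}
\label{app:sim}

We follow the method of density matrix exponentiation~\cite{LMR}.

\emph{The unitary.} Let $\Pi_j$ be the oracle projection that implements $E_j$. Add a fresh workspace and apply $e^{-it\,\Pi_j\otimes g_j}$. This is done by computing $\Pi_j$ into a control qubit with one call, applying a controlled $e^{-itg_j}$, and uncomputing. After the workspace is discarded, the resulting channel is
\[
\mathrm{id}-it\,[E_j\otimes g_j,\,\cdot\,]+O(t^2\lVert g_j\rVert^2)
\]
in diamond norm. Composing these channels over $j$ approximates conjugation by $e^{-ith}$ within $O(t^2K^2)$. Repeating $1/t=O(K^2/\zeta)$ times gives the first claim. Unitaries on the control register are compiled at cost $\poly(K/\zeta)$ by the Solovay--Kitaev theorem.

\emph{The filter.} Controlled versions of $e^{\pm ih/K}$ have the form just treated. With $\poly(K/\delta)$ uses of them, phase estimation coherently computes an estimate $\tilde t$ of the eigenvalue $t$ of $h$, such that $|\tilde t-t|\le\delta$ except with probability $\delta$. Rotate a fresh qubit to $\sqrt{1-f(\tilde t)}\ket0+\sqrt{f(\tilde t)}\ket1$, and undo the phase estimation. On each eigenspace of $h$, this differs from the desired isometry by $O(\sqrt{K\delta})$. Both isometries preserve the eigenspaces, so the same bound holds in operator norm. Take $\delta$ to be a small multiple of $\zeta^2/K$, and implement each controlled evolution with sufficiently small inverse-polynomial error.

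Finally, changing each $E_j$ by at most $\zeta'$ changes $h$ by at most $K\zeta'$. The total evolution time is polynomial, so an inverse-polynomial $\zeta'$ suffices. \qed

\section{Proof of Lemma~\ref{lem:interp}}
\label{app:interp}

We first make the path operator positive, and then minimize its quadratic form one site at a time.

\emph{Removing the negative part.} Write $H=H(U,V)$, and let $\Pi$ project onto the range of $P+Q$. Both $P$ and $Q$ vanish on the kernel of $P+Q$, so $H$ acts there as the identity. Hence $H_-=\Pi H_-\Pi$. Averaging over the $N^2$ Weyl unitaries of the path register shows that $Y\le N\Tr_N[Y]\otimes I$ for every $Y\ge0$. Therefore $H_-\le N\Tr_N[H_-]\otimes\Pi$.

The nonzero eigenvalues of $P+Q$ are those of the Gram matrix of the vectors $e_\ell$. This is the tridiagonal matrix of size $N-1$ with entries $\frac12,1,\frac12$, and its least eigenvalue is $1-\cos(\pi/N)\ge N^{-2}$. Thus $\Pi\le N^2(P+Q)$, and
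\[
H'\coloneqq H(U+\Delta,V+\Delta)=H+\Delta\otimes(P+Q)\ge H+H_-\ge0.
\]

\emph{Partial minima.} For $1\le\ell\le2L$, let $W_\ell=U+\Delta$ if $\ell$ is odd and $W_\ell=V+\Delta$ if $\ell$ is even. Set $W_N=I$ and
\[
k_\ell(y,z)\coloneqq\langle y+z,W_\ell(y+z)\rangle-2\operatorname{Re}\langle y,z\rangle+\lVert y\rVert^2/L.
\]
Let $J_\ell\ge1/L$ be the compression of $2H'+1/L$ to the first $\ell$ sites. For $\psi=\sum_{i\le\ell}\psi_i\otimes\ket i$, expanding the definition of $H'$ gives
\[
\langle\psi,J_\ell\psi\rangle=\lVert\psi_1\rVert^2+\sum_{i<\ell}k_i(\psi_i,\psi_{i+1})+\langle\psi_\ell,(W_\ell+1/L)\psi_\ell\rangle.
\]
By the variational formula for a Schur complement, the operator
\begin{equation}
X_\ell\coloneqq\big(\bra\ell J_\ell^{-1}\ket\ell\big)^{-1}-W_\ell-1/L
\label{eq:schur}
\end{equation}
satisfies
\[
\langle z,X_\ell z\rangle=\min\Big\{\lVert\psi_1\rVert^2+\sum_{i<\ell}k_i(\psi_i,\psi_{i+1}):\psi_\ell=z\Big\}.
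\]
Consequently, $X_1=I$ and $\langle z,X_{\ell+1}z\rangle\le\langle y,X_\ell y\rangle+k_\ell(y,z)$ for all $y$ and $z$. Also $X_N\ge-I$, since $J_N\ge1/L$.

\emph{The effect.} The choices $y=z$ and $y=-z$ show, respectively, that
\[
D_\ell\coloneqq\tfrac14\big(X_{\ell+1}-X_\ell+2-1/L\big)\quad\text{satisfies}\quad D_\ell\le W_\ell\quad\text{and}\quad D_\ell\le I.
\]
Let $F_1$ and $F_2$ be the averages of $D_\ell$ over the $L$ odd and the $L$ even indices. Then $F_1\le U+\Delta$, $F_2\le V+\Delta$, and $F_1,F_2\le I$. Their sum telescopes:
\[
F_1+F_2=\frac{X_N-X_1+4L-2}{4L}\ge1-\frac1L.
\]
In particular, $-1/L\le F_1\le I$, so $G\coloneqq(LF_1+I)/(L+1)$ is an effect. It satisfies
\[
G\le F_1+1/L\le U+\Delta+1/L,\qquad I-G\le I-F_1\le F_2+1/L\le V+\Delta+1/L.
\]

\emph{Feasibility.} If $U$ and $V$ are feasible, then $\Delta$ is feasible by (F1). There is a known polynomial bound $K$ such that $J_\ell$ has spectrum in $[1/L,K]$, and then $\bra\ell J_\ell^{-1}\ket\ell$ has spectrum in $[1/K,L]$. On these intervals, $t\mapsto1/t$ has polynomial supremum norm and Lipschitz constant. Two applications of (F1) to~\eqref{eq:schur} therefore show that each $X_\ell$ is feasible, with a nesting depth independent of $\ell$. Hence $G$ is a feasible effect by (F2). \qed

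\end{document}
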